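\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[theorem]

\newcommand{\RL}{\mathrm{RL}}
\newcommand{\SCL}{\mathrm{SCL}}
\newcommand{\CL}{\mathrm{CL}}
\newcommand{\SRN}{\mathrm{SRN}}
\newcommand{\GRU}{\mathrm{GRU}}
\newcommand{\LSTM}{\mathrm{LSTM}}
\newcommand{\bv}[1]{\mathbf{#1}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\clip}{clip}

\title{Recurrent Networks as Automata:\\ A Short Proof of the Hierarchy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Merrill (2019) classified recurrent networks by the languages they accept as their weights grow without bound. Simple recurrent networks and GRUs accept exactly the regular languages, while LSTMs lie between simplified counter machines and real-time log space. We give a short, self-contained proof of this hierarchy. The upper bounds come from one observation about the values a memory unit can hold. The lower bounds come from one affine identity, which serves all three architectures and also lets LSTMs simulate general counter machines. The original proofs take for granted that every gate tends to $0$ or $1$. We need this for only one kind of gate, and we show that the hierarchy is false without it.
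\end{abstract}

\section{Introduction}

A recurrent network reads a string one symbol at a time while updating a memory, just as an automaton does. Which automaton it resembles depends on the arithmetic it is allowed \citep{nowak2026}. With unlimited time and precision, it can simulate a Turing machine \citep{siegelmann1992}. \citet{merrill2019} studied a more restrictive regime, in which the network takes one step per symbol and its weights are scaled toward infinity. The central result of that paper, which collects its Theorems 3.1--3.5, compares simple recurrent networks (SRNs), gated recurrent units (GRUs), and long short-term memory networks (LSTMs):
\[
\RL = L(\SRN) = L(\GRU) \subsetneq \SCL \subseteq L(\LSTM) \subseteq \CL .
\]
Here $\RL$, $\SCL$, and $\CL$ are the regular, simplified counter, and real-time log-space languages.

The existing proof has several separate parts. \citet{merrill2019} counts configurations once for each architecture, and simulates finite automata by Boolean recurrences with a special formula for the first step. The underlying idea, one unit per state--symbol pair, goes back to \citet{minsky1954}. Its modern presentations \citep{korsky2019,svete2023} choose a nonzero initial vector and use activations other than $\tanh$. For counters, Merrill cites \citet{weiss2018}. They explain how an LSTM cell increments, decrements, and resets, but they do not wire the zero tests to the finite control or to the output. Later work builds on these results \citep{merrill2020,merrilletal2020}.

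This paper gets every lower bound from a single identity, equation~\eqref{eq:affine}. It makes any function of an automaton's state an affine function of the hidden vector, from time $0$ onward. Transitions, counter instructions, and acceptance are all such functions, so none of them needs its own construction. For zero tests, we let the network's counters run late, because an old reading together with the latest instructions determines whether a counter is zero now. This also covers state-dependent counter updates, which \citet{weiss2018} left to future work. The upper bounds were already short, and we merge them into one argument.

Several ingredients are borrowed. Besides Minsky's units, we use the gate settings of \citet{weiss2018}, the constant unit of \citet{merrill2019}, and the zero vector as a code for the initial state \citep[Theorem~3]{merrill2020}. Counting configurations, and keeping bounded information about counters in the finite control, are classical techniques \citep{fischer1968}. To our knowledge, the delayed simulation and our treatment of gates with limit $1/2$ are new.

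Such gates force a correction to the statement. Merrill's proofs assert that gates tend to $0$ or $1$, but his definition of acceptance does not imply this. Section~\ref{sec:asymptotic} states a weaker assumption and supplies the passage to the limit, which the original omits. Section~\ref{sec:rnns} proves the hierarchy, using no outside results. Section~\ref{sec:ties} shows that the assumption cannot be dropped. We do not revisit Merrill's separate results on attention and convolution.

\section{The Asymptotic Analysis}\label{sec:asymptotic}

Input symbols $\bv x_1,\dots,\bv x_n$ are one-hot vectors, $\sigma$ is the logistic function, and $[E]$ is $1$ if $E$ holds and $0$ otherwise. We write $A(\bv v)=\bv W\bv x_t+\bv U\bv v+\bv b$, with a superscript to distinguish different sets of real weights.

\begin{definition}[Recurrent acceptors]
A network with $k$ units starts from $\bv h_0=\bv c_0=\bv 0$, applies one of the following updates at each step, and outputs $\sigma(\bv w\cdot\bv h_n+b)$.
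\begin{align*}
\text{SRN:}\quad & \bv h_t=\tanh A(\bv h_{t-1}).\\[3pt]
\text{GRU:}\quad & \bv z_t=\sigma A^z(\bv h_{t-1}),\quad \bv r_t=\sigma A^r(\bv h_{t-1}),\quad \bv u_t=\tanh A^u(\bv r_t\odot\bv h_{t-1}),\\
& \bv h_t=\bv z_t\odot\bv h_{t-1}+(1-\bv z_t)\odot\bv u_t.\\[3pt]
\text{LSTM:}\quad & \bv f_t=\sigma A^f(\bv h_{t-1}),\quad \bv i_t=\sigma A^i(\bv h_{t-1}),\quad \bv o_t=\sigma A^o(\bv h_{t-1}),\\
& \tilde{\bv c}_t=\tanh A^c(\bv h_{t-1}),\quad \bv c_t=\bv f_t\odot\bv c_{t-1}+\bv i_t\odot\tilde{\bv c}_t,\quad \bv h_t=\bv o_t\odot g(\bv c_t).
\end{align*}
The function $g$ is the identity or $\tanh$. Our results hold for both choices.
\end{definition}

\begin{definition}[Asymptotic acceptance]
A network with weights $\theta$ \emph{accepts} $L$ if, as $N\to\infty$, its output under weights $N\theta$ tends to $1$ on each string in $L$ and to $0$ on every other string.
\end{definition}

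The \emph{step network} has weights $\theta$, with each $\tanh$ other than $g$ replaced by $\sgn$ and each $\sigma$ replaced by $H=(1+\sgn)/2$. Here $\sgn 0=0$, so $H(0)=1/2$.

\begin{lemma}[Limit]\label{lem:limit}
On each string, every value computed under weights $N\theta$ tends to the corresponding value of the step network.
\end{lemma}

\begin{proof}
Write $a\approx\alpha$ if $N^j(a(N)-\alpha)\to0$ for every $j$. This relation is preserved by sums, products, and the Lipschitz function $g$. Each activation is applied to $Na(N)$, where $a$ is a fixed affine combination of earlier values. If $a\approx\alpha$, then
\[
|\sigma(Na)-H(\alpha)|\le N|a-\alpha|+|\sigma(N\alpha)-H(\alpha)| .
\]
The last term is $0$ if $\alpha=0$ and at most $e^{-N|\alpha|}$ otherwise. Thus $\sigma(Na)\approx H(\alpha)$, and $\tanh(Na)=2\sigma(2Na)-1\approx\sgn\alpha$. Induction along the computation completes the proof.
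\end{proof}

From now on, we work only with step networks.

\begin{definition}[Sharp networks]
A GRU is \emph{sharp} if no entry of $\bv z_t$ equals $1/2$ on any input. An LSTM is \emph{sharp} if the same holds for $\bv f_t$. The classes $L(\GRU)$ and $L(\LSTM)$ consist of the languages accepted by sharp networks, and $L(\SRN)$ of those accepted by arbitrary SRNs.
\end{definition}

The proofs of \citet{merrill2019} assume more, namely that all gates tend to $0$ or $1$ and all $\tanh$ activations to $\pm1$. The networks we build in Section~\ref{sec:rnns} satisfy this stronger condition, so the hierarchy holds under either convention.

\begin{definition}[Counter machines]
A \emph{counter machine} has a state $q_t$ from a finite set and counters $\bv m_t\in\mathbb Z^d$, starting from $q_0$ and $\bv m_0=\bv 0$. Let $\zeta(\bv m)$ record which entries of $\bv m$ are zero. From $q_{t-1}$, $\zeta(\bv m_{t-1})$, and $\bv x_t$, the machine determines $q_t$ and an instruction $\omega_t$, and sets $\bv m_t=\omega_t(\bv m_{t-1})$. An instruction increments, decrements, keeps, or resets each counter. Acceptance is a function of $q_n$ and $\zeta(\bv m_n)$. The machine is \emph{simplified} if $\omega_t$ depends only on $\bv x_t$, and $\SCL$ is the class accepted by simplified machines \citep{weiss2018}.
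\end{definition}

\begin{definition}[Real-time log space]
A language is in $\CL$ if it is accepted by a deterministic automaton that makes one transition per symbol and reaches $n^{O(1)}$ states on strings of length at most $n$. Equivalently, those states can be written in $O(\log n)$ bits.
\end{definition}

This is the measure of memory used by \citet{merrill2019} and \citet{merrilletal2020}. Appendix~\ref{app:tm} treats the alternative reading of $\CL$ as a Turing machine class.

\section{Recurrent Neural Networks}\label{sec:rnns}

\subsection{State Complexity}

\begin{theorem}[State complexity]\label{thm:states}
In an SRN or a sharp GRU, $\bv h_t\in\{-1,0,1\}^k$. In a sharp LSTM, $2\bv c_t\in\{-2t,\dots,2t\}^k$.
\end{theorem}

\begin{proof}
At each step, an SRN or GRU unit either keeps its value or is overwritten by a value of $\sgn$. An LSTM cell is kept or erased, and is then shifted by $0$, $\pm\frac12$, or $\pm1$.
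\end{proof}

\begin{corollary}[Upper bounds]\label{cor:upper}
$L(\SRN)\subseteq\RL$, $L(\GRU)\subseteq\RL$, and $L(\LSTM)\subseteq\CL$.
\end{corollary}

\begin{proof}
The step network is a deterministic automaton. For an SRN or GRU, its state $\bv h_t$ takes at most $3^k$ values. For an LSTM, its state $(\bv c_t,\bv o_t)$, with $\bv o_0=\bv 0$, takes at most $(4n+1)^k3^k$ values for $t\le n$.
\end{proof}

\subsection{Simple Recurrent Networks and Gated Recurrent Units}

We first make the three architectures look alike. Use biases to fix a unit's gates at $z=0$, $r=1$ in a GRU, or at $f=0$, $i=o=1$ in an LSTM. As in an SRN, the unit then outputs $h_t=\lambda\sgn a_t$. Its \emph{argument} $a_t$ is an affine function of $(\bv x_t,\bv h_{t-1})$ of our choice, and $\lambda$ is $g(1)$ for the LSTM and $1$ otherwise. Include one such unit $h^*$ with constant argument $1$. For any other such unit whose arguments are nonzero,
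\[
y_t=\frac{h_t+h^*_t}{2\lambda}\qquad\text{satisfies}\qquad y_0=0,\qquad y_t=[a_t>0]\quad(t\ge1).
\]
We call $y_t$ a \emph{bit}. It is linear in $\bv h_t$, so it can appear in any argument at the next step.

\begin{lemma}[Finite control]\label{lem:control}
Let $P$ be finite, $p_0\in P$, $B\subseteq\{0,1\}^\ell$, and $\gamma:P\times B\to P$. Let $\beta_t$ be a fixed affine function of $(\bv x_t,\bv h_{t-1})$, and put $p_t=\gamma(p_{t-1},\beta_t)$ as long as $\beta_1,\dots,\beta_t\in B$. We can add $|P||B|$ bits so that, for each $\phi:P\to\mathbb R$, a fixed affine function of $\bv h_t$ equals $\phi(p_t)$ at all such times $t\ge0$.
\end{lemma}

\begin{proof}
We want bits $y_t(p,\beta)=[p_{t-1}=p\text{ and }\beta_t=\beta]$ for $t\ge1$. Then exactly one bit is on at each positive time, and none at time $0$, so in both cases
\begin{equation}\label{eq:affine}
\phi(p_t)=\phi(p_0)+\sum_{p,\beta}\bigl(\phi(\gamma(p,\beta))-\phi(p_0)\bigr)\,y_t(p,\beta).
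\end{equation}
Give bit $(p,\beta)$ the argument
\[
[p_{t-1}=p]-\|\beta_t-\beta\|_1-\tfrac12 .
\]
The first term is supplied by \eqref{eq:affine} at time $t-1$, and the second is affine in the $0/1$ vector $\beta_t$. The argument is $\frac12$ when the bit should be on and at most $-\frac12$ otherwise. By induction on $t$, the bits have the desired values.
\end{proof}

\begin{theorem}[SRN and GRU characterization]\label{thm:regular}
$L(\SRN)=L(\GRU)=\RL$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:control} to a deterministic finite automaton, with $\beta_t=\bv x_t$. Let the output's argument be $\phi(p_n)$, where $\phi$ is $1$ on accepting states and $-1$ elsewhere. Corollary~\ref{cor:upper} gives the other direction.
\end{proof}

\subsection{Long Short-Term Memory Networks}

Let $\clip$ truncate each counter to the interval $[-4,4]$. For any three instructions,
\begin{equation}\label{eq:clip}
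\zeta\bigl(\omega\,\omega'\omega''(\bv m)\bigr)=\zeta\bigl(\omega\,\omega'\omega''(\clip\bv m)\bigr).
\end{equation}
Indeed, a reset erases the effect of truncation, and without a reset, three instructions cannot bring a counter of magnitude at least $4$ to zero. So the control can work from readings that are three steps old.

\begin{theorem}[LSTM lower bound]\label{thm:counter}
The language of every counter machine, simplified or not, is in $L(\LSTM)$.
\end{theorem}

\begin{proof}
For $t\le0$, let $\bv m_t=\bv 0$ and let $\omega_t$ keep every counter. We use three groups of units, which hold the following at time $t$:
\[
\text{cells: }\bv m_{t-1},\qquad
\text{sensors: }\clip\bv m_{t-2},\qquad
\text{control: }p_t=\bigl(q_t,\zeta(\bv m_t),\omega_t,\omega_{t-1}\bigr).
\]
The zero initialization makes this true at time $0$. We wire each group so that it is correct at time $t$ whenever all three were correct up to time $t-1$.

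\emph{Cells.} Use one LSTM cell per counter, with $o=1$. The settings
\[
(f,i,\tilde c)=(1,1,1),\quad(1,1,-1),\quad(1,0,1),\quad(0,0,1)
\]
increment, decrement, keep, and reset it. The cells must apply $\omega_{t-1}$, which is part of $p_{t-1}$. By Lemma~\ref{lem:control}, we can give each of these activations the required argument, $1$ or $-1$.

\emph{Sensors.} At time $t-1$, cell $j$ outputs $g(m_{t-2,j})$. For each $\varepsilon=\pm1$ and $v\in\{1,2,3,4\}$, use a bit with argument $\varepsilon\,g(m_{t-2,j})-g(v-\frac12)$. Since $g$ is odd and strictly increasing, this argument is nonzero and the bit equals $[\varepsilon\,m_{t-2,j}\ge v]$. Together, these bits encode $\clip\bv m_{t-2}$.

\emph{Control.} Apply Lemma~\ref{lem:control}, with $\beta_t$ consisting of $\bv x_t$ and the sensors at time $t-1$, which encode $\clip\bv m_{t-3}$. We need only check that $p_{t-1}$ and $\beta_t$ determine $p_t$. They give $q_t$ and $\omega_t$ by the machine's rules, and $p_{t-1}$ contains $\omega_{t-1}$ and $\omega_{t-2}$. Since $\bv m_t=\omega_t\omega_{t-1}\omega_{t-2}(\bv m_{t-3})$, they give $\zeta(\bv m_t)$ by \eqref{eq:clip}.

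Finally, acceptance is a function of $p_n$, so Lemma~\ref{lem:control} supplies the output. No activation ever has argument $0$, so the network is sharp.
\end{proof}

\subsection{RNN Complexity Hierarchy}

\begin{theorem}[Hierarchy]\label{thm:main}
$\RL=L(\SRN)=L(\GRU)\subsetneq\SCL\subseteq L(\LSTM)\subseteq\CL$.
\end{theorem}

\begin{proof}
After Corollary~\ref{cor:upper} and Theorems~\ref{thm:regular} and~\ref{thm:counter}, only $\RL\subsetneq\SCL$ remains. A finite automaton is a simplified machine with no counters. One counter accepts the strings with equally many $a$'s and $b$'s. This language is not regular, because the suffix $b^i$ distinguishes $a^i$ from $a^j$ whenever $j\ne i$.
\end{proof}

\section{Tied Gates}\label{sec:ties}

Without sharpness, the upper bounds for both gated architectures fail. \citet{weiss2018} remark that an unsaturated GRU can repeatedly divide a unit by a constant. A gate whose argument is exactly $0$ does this even in the limit, so a unit can store a whole string in its binary digits.

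\begin{theorem}[Necessity of sharpness]\label{thm:ties}
Without the sharpness condition, a two-unit GRU and a two-unit LSTM can each accept a language outside $\CL$.
\end{theorem}

\begin{proof}
Use the alphabet $\{1,2\}\times\{-1,1\}$. On symbol $(j,\varepsilon)$, unit $j$ updates its memory by $s_j\gets(s_j+\varepsilon)/2$, and the other unit keeps its value. In a GRU, take $u=\varepsilon$, with $z=\frac12$ to update and $z=1$ to keep. In an LSTM, take $\tilde c=\varepsilon$ and $o=1$, with $f=i=\frac12$ to update and $(f,i)=(1,0)$ to keep. All these values depend only on the one-hot input, so input weights realize them. For the GRU, let $g$ denote the identity.

Give the output the argument $g(s_1)-2g(s_2)-b$. Choose $b\in(0,\frac12)$ outside the countable set of reachable values of $g(s_1)-2g(s_2)$. The argument is then never $0$, so by Lemma~\ref{lem:limit} the network accepts a language.

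The $2^n$ strings of length $n$ addressed to one unit give it $2^n$ distinct values, the odd multiples of $2^{-n}$ in $(-1,1)$. Take two such strings for unit $1$, with values $s_1<s_1'$. Since $b<\frac12<g(1)$, the reachable values of $2g(s_2)+b$ come arbitrarily close to every point of $(-g(1),g(1))$. Some suffix addressed to unit $2$ therefore gives
\[
g(s_1)<2g(s_2)+b<g(s_1'),
\]
and distinguishes the two strings. Any deterministic automaton for this language thus reaches at least $2^n$ states on strings of length $n$.
\end{proof}

\section{Conclusion}

The hierarchy of recurrent networks rests on two elementary facts. A sharp gate either keeps or erases a memory, which gives the upper bounds. Every function of a finite control can be made affine in the hidden vector, which gives the lower bounds. This view also shows that LSTMs simulate all real-time counter machines, and it isolates the one assumption on gates that the upper bounds need.

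\appendix

\section{Log-Space Lemmas}\label{app:tm}

The main text does not depend on this appendix. One might require the automaton in the definition of $\CL$ to be a Turing machine, which the argument of \citet{merrill2019} does not address. If $g$ is the identity, the weights must then be restricted: two counters and the output argument $c_1-\alpha c_2+\frac12$ give uncountably many languages as $\alpha$ ranges over the positive irrationals. Rational weights suffice in that case, and for $g=\tanh$ no restriction is needed.

\begin{lemma}[Turing machine simulation]
Let $L$ be accepted by a sharp LSTM that has $g=\tanh$ or has rational weights. Then a deterministic Turing machine accepts $L$ in $O(\log n)$ space, reading its input once from left to right and taking a bounded number of steps per symbol.
\end{lemma}

\begin{proof}
Keep the current symbol and the output gates in the finite control. Each activation, including the output, is then determined by the sign of one of finitely many fixed expressions $b+\sum_j u_j\,g(c_j)$, where $2\bv c\in\mathbb Z^k$. We claim that finitely many fixed comparisons of the form $\bv a\cdot2\bv c-\kappa\gtreqless0$, with $\bv a$ and $\kappa$ integral, determine each sign.

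If $g$ is the identity, clear denominators. If $g=\tanh$, multiply by $\prod_j(e^{c_j}+e^{-c_j})>0$ to obtain
\[
\sum_{\varepsilon\in\{-1,1\}^k}(b+\varepsilon\cdot\bv u)\,e^{\varepsilon\cdot\bv c}.
\]
This is a sum $\sum_i\alpha_ie^{s_i}$ with fixed coefficients and exponents in $\frac12\mathbb Z$. We induct on its number of terms. Discard zero coefficients, noting that an empty sum has sign $0$. Fix an integer $D$ with $e^D|\alpha_i|>\sum_j|\alpha_j|$ for all $i$. If some $s_i$ exceeds all other exponents by at least $D$, the sum has the sign of $\alpha_i$. Otherwise, two exponents differ by one of the finitely many multiples of $\frac12$ in $[0,D)$. Merging these two terms gives one of finitely many fixed sums with fewer terms. This proves the claim. Storing $2\bv c$ in binary now gives a one-pass machine using $O(\log n)$ space.

For the time bound, we use a theorem of \citet{vitanyi1985}: a machine with finitely many integer counters, unit increments and decrements, zero tests, and a one-step instruction copying one counter to another can be simulated by a Turing machine in real time and logarithmic space. Close our finite set of vectors $\bv a$ under zeroing coordinates, and keep a counter for $\bv a\cdot2\bv c_t-\kappa$ for every $\bv a$ and $\kappa$. We have
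\[
\bv a\cdot2\bv c_t-\kappa=\bigl((\bv a\odot\bv f_t)\cdot2\bv c_{t-1}-\kappa\bigr)+\bv a\cdot2(\bv i_t\odot\tilde{\bv c}_t).
\]
Each update is therefore a copy, made through a spare bank of counters, followed by boundedly many unit steps. The finite control tracks the counters' signs, which are copied with the values and otherwise change only at zero. Each symbol thus costs boundedly many counter instructions, and Vit\'anyi's theorem applies.
\end{proof}

\end{document}
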